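# PAIRS, TRIPLES AND BOXES: THE PRICE OF EACH ORDER OF INTERACTION IN NONPARAMETRIC STRUCTURE DISCOVERY UNDER AN UNKNOWN DESIGN

Claude

*Autonomous unpublished manuscript*

We ask how strong an effect must be to be discovered in a nonparametric regression whose covariates have an unknown joint density, assumed only to be bounded above and below. If the density is known, the same signal is needed to detect that a covariate is relevant, that it acts nonlinearly, or that $k$ covariates interact. We show that these tasks separate when it is unknown. For an $\alpha$-Hölder function of $r$ covariates with $\alpha\le1$, we determine the minimax exponent of each task for every $r$ and $k$. For large $r$ the exponents are $2\alpha/(4\alpha+r)$, $3\alpha/(4\alpha+2r-2)$ and $2^k\alpha/\{4\alpha+(2^k-1)r-k\}$. They are attained by tests built on pairs, aligned triples and $k$-dimensional boxes of design points, and they persist when the relevant covariates must first be selected from $d$ candidates with $\log d=n^{o(1)}$. For every $\alpha>0$ we locate both phase transitions for interactions of order $k$, at $r=4\alpha+2$ and $r=4\alpha+2^k-k$. The lower bounds use random, nearly uniform designs under which the posterior mean of a null function interpolates the alternative.

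*MSC2020 subject classifications.* Primary 62G08, 62G10; secondary 62C20.

*Key words and phrases.* Dependent covariates, interactions, minimax testing, variable selection.

## 1. Introduction

A nonparametric regression on many covariates is useful only after it has been simplified. One wants to know which covariates matter, which of them act linearly, and which act jointly. The first question is treated by Lafferty and Wasserman (2008), Bertin and Lecué (2008) and Comminges and Dalalyan (2012). The second is treated for additive models by Zhang, Cheng and Liu (2011), and the third for two-way models by Radchenko and James (2010).

Giordano, Lahiri and Parrella (2020) address all three in the model
$$Y_t=m(X_t)+\varepsilon_t,\qquad t=1,\dots,n. \tag{1.1}$$
Their GRID method does not estimate $m$ or the error variance, and it reports the answers in a diagram of linear covariates, nonlinear covariates and interacting pairs. Its theory assumes a uniform design, or one whose kernel moments are within a negative power of $n$ of the uniform values. The signal is measured through the method's own test statistics. This leaves open how much structure can be discovered, by any method, when the dependence among the covariates is unknown.

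For a known design the answer is essentially classical. If $m$ has smoothness $\alpha$ in $r$ variables, the critical signal is $n^{-2\alpha/(4\alpha+r)}$. See Ingster and Sapatinas (2009) for goodness of fit, Abramovich, De Feis and Sapatinas (2009) for additivity in white noise, and Comminges and Dalalyan (2013) for hypotheses defined by quadratic functionals.

Unknown rough designs have been studied mainly for estimation. Robins et al. (2008) and Shen et al. (2020) estimate the error variance from close pairs of observations. Aronow and Lopatto (2026) determine the minimax exponent of that problem for all smoothness levels; see also Dobriban et al. (2026). Ferrere, Gamboa and Loubes (2026) estimate additive functions under unknown dependent designs. These works do not give thresholds for discovering nonlinearity or interactions.

In this paper we find such thresholds. For $\alpha\le1$, the conclusions are as follows.

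(a) Variable selection is as easy as under a known design.

(b) Distinguishing linear from nonlinear covariates is harder, by a power of $n$, exactly when $r>4\alpha+4$.

(c) Finding the interacting pairs is harder still, exactly when $r>4\alpha+2$.

(d) Each order of interaction has its own exponent once $r$ is large. To leading order in $r$, a signal $\rho$ of order $k$ requires $\rho^{-(1-2^{-k})r/\alpha}$ observations. The fraction $1-2^{-k}$ is replaced by $2/3$ for nonlinearity and by $1$ for estimation.

For example, take a Lipschitz function of 20 covariates. Under a known design every one of these questions needs about $\rho^{-12}$ observations. Under an unknown design, relevance needs $\rho^{-12}$, nonlinearity $\rho^{-14}$, a two-way interaction $\rho^{-15.5}$ and a three-way interaction $\rho^{-17.625}$. Estimating the function to accuracy $\rho$ needs $\rho^{-22}$ (cf. Stone (1982)). Structure can therefore be discovered well before the function can be estimated, but the advantage is roughly halved by each additional order.

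The main work lies in the lower bounds. An interaction can be imitated by adjusting lower order terms along long chains of observations, so the least favorable prior cannot be built one neighborhood at a time. We construct a random design under which Bayes' formula carries out these adjustments. From Aronow and Lopatto (2026) we take the reweighting of the prior by the normalizing constant, the decomposition of the sample into components, and the separable representation of Lagrange polynomials. The Gaussian construction that transmits information along chains, and the count of the configurations on which it fails, appear to be new.

Three limitations should be stated. We determine exponents, and so ignore factors $n^{o(1)}$. The number $r$ is fixed. For $\alpha>1$ we locate the phase transitions for interactions exactly, but beyond the second transition our two bounds on the exponent differ.

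Section 2 formulates the hypotheses and explains where the exponents come from. The tests are described in Section 3 and the main theorems are stated in Section 4. Section 5 covers high dimensions, and Section 6 gives numerical values. Proofs are in the Supplementary Material that follows Section 6.

## 2. Background and motivation

Until Section 5, $X_t\in[0,1]^r$ with $r\ge2$, and $q=r-1$. We write $\|\cdot\|$ for the $L^2$ norm under Lebesgue measure, $|\cdot|$ for the Euclidean norm or a cardinality, $\|\cdot\|_F$ for the Frobenius norm and $A^+$ for the Moore–Penrose inverse. Positive constants $c,C$ do not depend on $n$. The relation $x_n\ll y_n$ means $x_n\le n^{-c}y_n$ for large $n$. "With high probability" (w.h.p.) means with probability tending to one. Such statements, and the symbols $O_p$ and $o_p$, are uniform over the model.

### 2.1. Structural hypotheses

Let $E_j$ integrate out $x_j$, and let $P_j$ be the orthogonal projection onto functions that are affine in $x_j$. We consider the orthogonal projections
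$$\mathcal T=\prod_{j\in J}(I-E_j)\quad\text{with } |J|=k,\qquad\text{and}\qquad \mathcal T=I-P_j .$$
In each case the *signal* is $\Delta=\|\mathcal Tm\|$ and the null hypothesis is $\Delta=0$.

For $k=1$ the null says that a covariate is irrelevant. For $k\ge2$ it says that $m$ is a sum of functions each of which omits a member of $J$, so that the covariates in $J$ do not interact. For $\mathcal T=I-P_j$ it says that covariate $j$ enters linearly, with a slope that may depend on the others. For smooth $m$ these conditions amount to the vanishing of partial derivatives, as in Giordano, Lahiri and Parrella (2020). By symmetry we take $J=\{1,\dots,k\}$ and $j=1$.

### 2.2. Variance estimation by quadratic forms

Write $Y=(Y_t)$, $\mathbf m=(m(X_t))$ and $\sigma^2=E\varepsilon_1^2$. Let $A$ be a symmetric matrix depending only on the design. If the errors have bounded fourth moments then, conditionally on the design,
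$$E(Y^TAY)=\sigma^2\operatorname{tr}A+\mathbf m^TA\mathbf m,\qquad \operatorname{Var}(Y^TAY)\le C\big(\|A\|_F^2+|A\mathbf m|^2\big). \tag{2.1}$$
For positive semidefinite $A$ put
$$\hat\sigma^2_A=\frac{Y^TAY}{\operatorname{tr}A},\qquad b_A=\frac{\mathbf m^TA\mathbf m}{\operatorname{tr}A},\qquad v_A=\frac{\|A\|_F}{\operatorname{tr}A},$$
with $\hat\sigma_A^2=0$ if $A=0$. Since $|A\mathbf m|^2\le\|A\|_F\,\mathbf m^TA\mathbf m$, (2.1) gives
$$|\hat\sigma_A^2-\sigma^2-b_A|\le b_A/2+O_p(v_A). \tag{2.2}$$
Our tests compare two such estimators, only one of which is inflated by the signal. Comparisons of this kind were used by Dette (1999) for parametric hypotheses and by Devroye et al. (2018) for relevance.

### 2.3. Where the exponents come from

Consider the null $m=g_1(x_1,z)+g_2(x_2,z)$. When the design density $f$ is known, weighting by $1/f$ makes $g_1$ and $g_2$ average out. When it is unknown, $f$ may be correlated with their fine oscillations, and they must be removed in another way.

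One way is to fit them at resolution $h$. This uses $h^{-q}$ parameters, and so cannot reach signals below $n^{-\alpha/q}$.

The other way is to cancel them. If four observations have nearly the same $z$ and nearly form a rectangle in $(x_1,x_2)$, their alternating sum removes both functions up to $O(h^\alpha)$, for $\alpha\le1$. There are about $n^4h^{3r-2}$ such rectangles. In general, $n^Mh^D$ configurations reveal a change in variance of size $(n^Mh^D)^{-1/2}$. Equating this with $h^{2\alpha}$ gives the signal
$$h^\alpha=n^{-M\alpha/(4\alpha+D)}. \tag{2.3}$$
For pairs this is a birthday calculation, like the one for Boolean feature selection in Beretta, Harms and Koch (2025). Our lower bounds show that, for $\alpha\le1$, nothing improves on the better of fitting and cancelling.

## 3. The tests

### 3.1. Configurations and contrasts

Divide each axis into intervals of length $h$, and call their products *cells*. Write $x=(x_1,\dots,x_k,z)$, with $k=1$ for the linearity problem. A *slab* is the product of $[0,1]^k$ with a cell in the $z$ coordinates. If $k=r$ there is a single slab. We use three kinds of ordered tuples of distinct observations, each with a contrast.

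- A *twin* consists of two observations in one cell. Its contrast is $(1,-1)$.
- A *triple* consists of three observations in one slab. If their first coordinates are $s_1,s_2,s_3$, its contrast is $(s_2-s_3,\,s_3-s_1,\,s_1-s_2)$.
- A *$k$-box* consists of observations $t(\omega)$, $\omega\in\{0,1\}^k$, in one slab. For each $j\le k$ there must be two distinct intervals $I_{j,0},I_{j,1}$ with $X_{t(\omega)j}\in I_{j,\omega_j}$. Its contrast is $\big((-1)^{\omega_1+\dots+\omega_k}\big)_\omega$.

The expected number of configurations is of order $\mu=n^Mh^D$, where $M$ and $D$ are as follows.

| Configuration | Used for | $M$ | $D$ |
|---|---|---|---|
| twin | reference variance | $2$ | $r$ |
| triple | nonlinearity | $3$ | $2r-2$ |
| $k$-box | relevance ($k=1$), interaction ($k\ge2$) | $2^k$ | $D_k=(2^k-1)r-k$ |

### 3.2. The decision rule

Take a coarser grid of width $H$, with $1/H$ and $H/h$ integers. Let $V_H$ be the space of piecewise polynomials on this grid of degree at most $\lceil\alpha\rceil$ in each coordinate, and let $V_H^0=V_H\cap\ker\mathcal T$.

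Fit $V_H^0$ by least squares on the first half of the sample. Call the fit $\hat g$ and its residual mean square $\hat\sigma^2_{\rm res}$. On the second half, apply the contrasts to the residuals $Y_t-\hat g(X_t)$ and sum their squares over all configurations of one kind. This sum is a quadratic form in $Y$. Dividing by its trace gives $\hat\sigma^2_{\rm twin}$, $\hat\sigma^2_{\rm triple}$ or $\hat\sigma^2_{\rm box}$. The correction of fine differences by a coarse fit follows Aronow and Lopatto (2026) and Dobriban et al. (2026).

To detect signals of size $\rho$, reject when
$$\hat\sigma_*^2-\hat\sigma^2_{\rm twin}>\rho^2/\log n, \tag{3.1}$$
where $*$ is res, triple or box. When $r<4\alpha$, replace $\hat\sigma^2_{\rm twin}$ by the residual mean square from fitting $V_H$ on the first half. The choices of $*$, $h$ and $H$ are given in Section S.1.

## 4. Theoretical properties

### 4.1. Assumptions

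Fix $\alpha>0$, $L>0$ and $B>1$.

**A1** The Hölder norm of $m$ of order $\alpha$ is at most $L$. For integer $\alpha$, this norm bounds the Lipschitz constants of the derivatives of order $\alpha-1$.

**A2** The $X_t$ are i.i.d. with a density $f$ satisfying $1/B\le f\le B$.

**A3** The errors are i.i.d. and independent of the design, with $E\varepsilon_1=0$ and $E\varepsilon_1^4\le3$.

Assumption A2 imposes no smoothness or independence. It makes $\Delta$ equivalent to the $L^2(f)$ distance from $m$ to the null space. In A3 the error law and its variance are unknown, and the constant 3 only fixes the scale.

The *exponent* of a problem is the supremum of those $a$ for which there are tests satisfying
$$\sup_{\Delta=0}P(\text{reject})+\sup_{\Delta\ge n^{-a}}P(\text{accept})\to0,$$
with suprema over A1–A3. We denote it by $e_1$ for relevance, $e_{\rm lin}$ for linearity and $e_k$ for an interaction of order $k$.

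### 4.2. Exact exponents

The following benchmark is of a standard type. We include it because we need it under the present assumptions.

**PROPOSITION 1.** *If $f$ is revealed to the statistician, every problem of Section 2.1 has exponent $e^\star=2\alpha/(4\alpha+r)$.*

**THEOREM 1.** *Suppose that A1–A3 hold with $0<\alpha\le1$.*

(a) (VARIABLE SELECTION) $e_1=e^\star$.

(b) (LINEAR OR NONLINEAR)
$$e_{\rm lin}=\begin{cases}e^\star,& r\le4\alpha+4,\\[1mm] \dfrac{3\alpha}{4\alpha+2r-2},& r>4\alpha+4.\end{cases}$$

(c) (INTERACTIONS) *For $2\le k\le r$, with $r_k=4\alpha+2^k-k$,*
$$e_k=\begin{cases}e^\star,& r\le 4\alpha+2,\\[1mm] \dfrac{\alpha}{r-1},& 4\alpha+2<r\le r_k,\\[2mm] \dfrac{2^k\alpha}{4\alpha+(2^k-1)r-k},& r>r_k.\end{cases}$$

*In each case the exponent is attained by tests of the form (3.1).*

Part (a) is what the close-pair estimators of Robins et al. (2008) would suggest. Parts (b) and (c) show that this insensitivity to the design does not extend to structure discovery. For $k=2$ the middle range is empty, so that
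$$e_2=\min\Big\{\frac{2\alpha}{4\alpha+r},\ \frac{4\alpha}{4\alpha+3r-2}\Big\}.$$

**REMARK 4.1 (Weak dependence suffices).** Wherever the exponent is below $e^\star$, our lower bound uses known $N(0,1)$ errors and densities with $\sup|f-1|\to0$. The loss is therefore not caused by strong collinearity or by the unknown variance.

**REMARK 4.2 (Beyond fitting).** For $r>r_k$, the optimal test works at a resolution at which the null model has polynomially more parameters than there are observations. It extracts its evidence from the vanishing fraction of observations that belong to boxes or twins.

### 4.3. Arbitrary smoothness

For $\beta>0$ put
$$\mathfrak e_k(\beta)=\frac{\alpha}{r-1}+\frac{\beta\,(r-r_k)_+}{(r-1)(4\beta+D_k)} .$$
Note that $\mathfrak e_k(\alpha)=\max\{\alpha/q,\ 2^k\alpha/(4\alpha+D_k)\}$.

**THEOREM 2.** *Suppose that A1–A3 hold with any $\alpha>0$, and let $2\le k\le r$.*

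(a) (NO LOSS) *If $r\le4\alpha+2$, then $e_k=e^\star$.*

(b) (POLYNOMIAL LOSS) *If $r>4\alpha+2$, then*
$$\mathfrak e_k(\min\{\alpha,1\})\le e_k\le\mathfrak e_k(\alpha)<e^\star .$$
*In particular, $e_k>\alpha/(r-1)$ if and only if $r>r_k$.*

**REMARK 4.3 (The hierarchy persists).** Let $r>r_k$ and $2\le k<k'\le r$. Since $D_{k+1}\ge2D_k$ and $r_{k'}>r_k$, Theorem 2 gives $e_{k'}<e_k$ whenever $k'-k\ge\log_2\alpha$. For $\alpha\le2$ this applies to consecutive orders. We do not know the exact value of $e_k$ when $\alpha>1$ and $r>r_k$.

## 5. An extension to high dimensions

Now let $X_t\in[0,1]^d$. We replace A1 and A2 by the following.

**A1′** The function $m$ depends on an unknown set $R$ of at most $r$ covariates, and satisfies A1 as a function of these.

**A2′** The $X_t$ are i.i.d., and every marginal of dimension at most $2r$ has a density between $1/B$ and $B$.

Signals are defined as before, and $e_1,e_{\rm lin},e_k$ are the numbers given by Theorem 1.

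**THEOREM 3.** *Suppose that A1′, A2′ and A3 hold, with $\alpha\le1$, $r\ge\max\{2,4\alpha\}$, $d>r$ and $\log d=n^{o(1)}$.*

(a) (SELECTION) *Let $a_1<e_1$. If every member of $R$ has relevance signal at least $n^{-a_1}$, then $R$ can be recovered exactly w.h.p.*

(b) (STRUCTURE DISCOVERY) *Assume the condition in (a). If every nonzero nonlinearity signal is at least $n^{-a}$ for some fixed $a<e_{\rm lin}$, the set of nonlinear covariates can be recovered exactly w.h.p. The same holds for the family of interacting $k$-sets, with $e_k$ in place of $e_{\rm lin}$.*

(c) (OPTIMALITY) *None of these exponents can be increased. This remains true if all but one of the nonzero signals involved are bounded away from zero.*

Thus the covariates, labels and edges of the GRID diagram require signals $n^{-e_1}$, $n^{-e_{\rm lin}}$ and $n^{-e_2}$, respectively, even when $d$ is an arbitrary power of $n$. The theorem concerns statistical limits. Its selection step searches over all $r$-subsets and does not share the linear cost of GRID.

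## 6. Numerical illustration

A signal $\rho$ requires $\rho^{-1/e+o(1)}$ observations. The table lists $1/e$ for $\alpha=1$. The entries are computed from Theorem 1 and, in the last column, from Stone (1982); they are not simulation results.

| $r$ | Relevance | Nonlinearity | 2-way | 3-way | 4-way | Estimation |
|---|---|---|---|---|---|---|
| 6 | 5 | 5 | 5 | 5 | 5 | 8 |
| 8 | 6 | 6 | 6.5 | 7 | 7 | 10 |
| 10 | 7 | 7.33 | 8 | 8.88 | 9 | 12 |
| 20 | 12 | 14 | 15.5 | 17.63 | 18.75 | 22 |

With five bounded derivatives, as assumed for GRID, an unknown design leaves the exponent for interactions unchanged exactly when $r\le22$. At $r=30$, Theorem 2 gives $0.175\le e_2\le0.186$, while $e^\star=0.2$.

## SUPPLEMENTARY MATERIAL: PROOFS

### S.1. Analysis of the tests

Let $\rho=n^{-a}$ with $0<a<1/2$, and let $\beta=\min\{\alpha,1\}$. "The alternative" means $\Delta\ge\rho$.

Let $\Pi_H$ be the orthogonal projection onto $V_H$. It commutes with $\mathcal T$, is bounded in the supremum norm, and satisfies $\|m-\Pi_Hm\|_\infty\le CH^\alpha$. Let $g$ be the fit obtained from the noiseless responses in place of $Y$, and put $u=m-g$. A bar denotes averaging over $h$-cells. For triples it denotes averaging over $h$-cells in $z$ only.

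**LEMMA 1.** *Suppose $H^{-q}\ll n$.*

(i) *W.h.p. the empirical norms of both halves are equivalent to $\|\cdot\|$ on $V_H^0$. Under the alternative this also holds on $V_H^0+\operatorname{span}(m)$.*

(ii) *For $\hat\sigma^2_{\rm res}$ we have $v_A=O(n^{-1/2})$. Under the null $b_A\le CH^{2\alpha}$, and under the alternative $b_A\ge c\Delta^2$ w.h.p.*

(iii) $\|u-\bar u\|=O_p(H^{\alpha-\beta}h^\beta+\Delta h/H)$.

*Proof.* We use Theorem 1 of Cohen, Davenport and Leviatan (2013). It states that if $\|v\|_\infty^2\le\Lambda\|v\|^2_{L^2(f)}$ on a space of dimension $p$, then the ratio of the empirical to the true squared norm lies in $[1/2,3/2]$ throughout the space, except with probability $2pe^{-cn/\Lambda}$.

If $v\in V_H^0$, expanding $v=(I-\mathcal T)v$ writes it as a sum of boundedly many piecewise polynomials in at most $q$ variables, possibly multiplied by $x_1$. Each has norm at most $C\|v\|$. Hence $\Lambda\le CH^{-q}$.

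The projection of $m$ onto $V_H^0$ is $g_0=\Pi_H(I-\mathcal T)m$. The function $m-g_0$ is bounded and has norm at least $\Delta$. Adjoining $m$ therefore gives $\Lambda\le C(H^{-q}+\rho^{-2})\ll n$. This proves (i).

Part (ii) follows from (i), and from $\Pi_Hm\in V_H^0$ under the null.

For (iii), the empirical norm of $g-g_0$ is at most that of $m-g_0$, and $\|m-g_0\|\le\Delta+CH^\alpha$. By (i) and Markov's inequality, $\|\Pi_Hm-g\|=O_p(\Delta+H^\alpha)$. Every $v\in V_H$ satisfies $\|v-\bar v\|\le C(h/H)\|v\|$. Finally, Taylor's formula shows that $m-\Pi_Hm$ oscillates by at most $CH^{\alpha-\beta}h^\beta$ on an $h$-cell. ∎

**LEMMA 2.** *Suppose that*
$$H^{-q}\ll n,\qquad h=o(H),\qquad H^{\alpha-\beta}h^\beta\ll\rho,\qquad \rho^{-4}\ll\mu .$$
*Suppose also that $nh^r\le C$ for twins, and $nh^q\le C$ for triples and boxes. Then $v_A=O_p(\mu^{-1/2})$. Under the null, $b_A=O_p(H^{2\alpha-2\beta}h^{2\beta})$. Under the alternative, $b_A=o_p(\Delta^2)$ for twins, while $b_A\ge c\Delta^2$ w.h.p. for the triples or boxes that correspond to $\mathcal T$.*

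*Proof.* Given the points of one configuration, the expected number of configurations that share an observation with it is bounded. This is immediate for twins and triples.

For boxes, suppose that $p\ge1$ corners are shared and that they vary in $\ell$ of the $k$ directions. Then $p\le2^\ell$, and $k-\ell$ intervals remain to be chosen. The expected number of completions is at most
$$C(nh^r)^{M-p}h^{-(k-\ell)}=C(nh^q)^{M-p}h^{M-p-k+\ell}\le C,$$
because $M-p\ge2^k-2^\ell\ge k-\ell$. Consequently, if $U$ is the sum over configurations of a bounded nonnegative function of their points, then
$$\operatorname{Var}U\le C\,EU. \tag{S.1}$$

Let $A_0$ be the sum of the outer products of the contrasts. By (S.1), $\operatorname{tr}A_0\asymp\mu$ w.h.p. The overlap bound also gives $E\|A_0\|_F^2\le C\mu$.

We have $A=W^TA_0W$, where $W=[-W_1,\ I]$ maps $Y$ to the residuals on the second half. Lemma 1(i) bounds the operator norm of $W_1$, and $WW^T\succeq I$. Hence $\operatorname{tr}A\asymp\mu$ w.h.p. and $v_A=O_p(\mu^{-1/2})$.

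Next, $\mathbf m^TA\mathbf m$ is the sum of the squared contrasts of $u$. By Markov's inequality, conditionally on the first half, the corresponding sum for $u-\bar u$ is $O_p(\mu\|u-\bar u\|^2)$. Twin contrasts annihilate $\bar u$. The other contrasts annihilate $(I-\mathcal T)\bar u$, leaving the bounded deterministic function
$$v=\mathcal T\bar u=\overline{\mathcal Tm}.$$
Under the null $v=0$. Under the alternative, Lemma 1(iii) gives $\|u-\bar u\|=o_p(\Delta)$, so $\|v\|\ge\Delta/2$ for large $n$.

Expand the squared contrast of $v$ and integrate over configurations. For boxes we may include coinciding intervals, since they contribute zero. The cross terms vanish because $\mathcal Tv=v$. The integral equals $2^kh^D\|v\|^2$ for boxes and $h^D\|v\|^2/2$ for triples. By A2 and (S.1), the sum of the squared contrasts of $v$ is at least $c\mu\Delta^2$ w.h.p. The triangle inequality completes the proof. ∎

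We now choose the tuning parameters, up to constant factors. Put $\gamma^\star=2/(4\alpha+r)$.

*Case 1: $r<4\alpha$ and $a<e^\star$.* Take $H=n^{-\gamma^\star}$, so that $H^{-r}\ll n$. Let $Q_0,Q_1$ be the residual projections for $V_H^0,V_H$, and let $b_0,b_1$ be their biases. The statistic has matrix $A=Q_0/\operatorname{tr}Q_0-Q_1/\operatorname{tr}Q_1$. Since the two spaces are nested,
$$\operatorname{tr}A=0,\qquad\|A\|_F\le CH^{-r/2}/n\asymp H^{2\alpha},\qquad|A\mathbf m|^2\le C(b_0+b_1)/n .$$
Also $b_1\le CH^{2\alpha}$. Consistency follows from (2.1) and Lemma 1(ii).

*Case 2: $r\ge4\alpha$ and $a<\min\{e^\star,\alpha/q\}$.* Take $*=$ res, $h=n^{-\gamma^\star}$ and $H=n^{-\gamma'}$ with $a/\alpha<\gamma'<\min\{\gamma^\star,1/q\}$. Then $H^\alpha\ll\rho$, $nh^r\le C$, $n^2h^r\asymp n^{4e^\star}$ and $e^\star\le1/4$. Consistency follows from (2.2) and the two lemmas.

These cases show that every problem has exponent at least $\min\{e^\star,\alpha/q\}$. This minimum equals $e^\star$ exactly when $r\le4\alpha+2$.

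*Case 3: $k\ge2$, $r>r_k$ and $a<\mathfrak e_k(\beta)$.* Use boxes with $h=n^{-\gamma}$, where
$$\gamma=\frac1q+\frac{r-r_k}{q(4\beta+D_k)}.$$
Then $\lambda=nh^q\to0$ and $\mu\asymp n^{4\mathfrak e_k(\beta)}$. There are enough twins, because
$$\mu=n\lambda^{M-1}h^{M-1-k}\le n\lambda h=n^2h^r .$$
Take $H=n^{-\gamma'}$ with $\gamma'<1/q$ close to $1/q$. Then $H^{\alpha-\beta}h^\beta\ll\rho$, and Lemma 2 with (2.2) gives consistency.

*Case 4: $\alpha\le1$ and $r>4\alpha+2$.* For relevance use 1-boxes with $\gamma=\gamma^\star$. For linearity use triples with $\gamma=\min\{\gamma^\star,3/(4\alpha+2q)\}$. In both cases $\gamma>1/q$. With $h=n^{-\gamma}$, the expected numbers of these configurations and of twins are at least $ch^{-4\alpha}$. Taking $H=n^{-1/(2q)}$, Lemma 2 gives consistency for every $a<\alpha\gamma$.

### S.2. Proof of Proposition 1

Take $H\asymp n^{-\gamma^\star}$, and let $\mathcal K$ be the kernel of the projection $\Pi_H\mathcal T$, whose rank is at most $CH^{-r}$. Consider the average over $s\ne t$ of
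$$\mathcal K(X_s,X_t)\,Y_sY_t/\{f(X_s)f(X_t)\}.$$
Its mean is $b=\|\Pi_H\mathcal Tm\|^2$, and Hoeffding's decomposition bounds its variance by $C(H^{-r}/n^2+b/n)$. Since $\Delta-CH^\alpha\le\sqrt b\le\Delta$, the exponent is at least $e^\star$.

For the converse take $f=1$ and $\rho=H^\alpha n^{-\eta}$ with $\eta>0$. Let $\psi_i$ be smooth bumps at scale $H$, with bounded overlap and $\sum_i\psi_i^2=1$. Compare the following two models:

- $m=0$, with $N(0,1)$ errors;
- $m=\rho\sum_i\zeta_i\psi_i$ with independent standard Gaussian $\zeta_i$, and $N(0,1-\rho^2)$ errors.

Given the design, the two laws are centered Gaussian. The difference of their covariance matrices has zero diagonal, and its expected squared Frobenius norm is at most $C\rho^4n^2H^r\to0$. Their total variation distance therefore tends to zero.

W.h.p. $\max_i|\zeta_i|\le\log n$, so the Hölder norm of $m$ is $o(1)$. The covariance of $m$ vanishes at distances above $CH$. Hence $\|m\|^2/\rho^2\to1$ in probability, and
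$$E\|(I-\mathcal T)m\|^2\le\sum_jE\|P_jm\|^2\le C\rho^2H .$$
Thus $\Delta\ge\rho/2$ w.h.p. Letting $\eta\downarrow0$ shows that all exponents, for known or unknown $f$, are at most $e^\star$. ∎

### S.3. Designs with a prescribed posterior mean

Fix $\gamma>1/q$. Let $h\asymp n^{-\gamma}$ with $1/h$ an integer, and put $\lambda=nh^q\ll1$. Fix an integer $K$ such that $n\lambda^K\to0$.

A *site system* is a family of measurable sets $U_v\subset[0,1]^r$, $v\in V$, with repetitions allowed. We require that $|V|\le n^C$, that each set has volume at most $Ch^q$, and that each point lies in at most $C$ sets.

Link two observations if they share a site. Let $\mathcal E$ be the event that every connected *component* has at most $K$ observations. If $f\le2$, counting trees on $K+1$ observations gives $P(\mathcal E^c)\le Cn\lambda^K\to0$.

We use two types of functions $\bar\theta=\bar\theta(X_1,\dots,X_n)\in\mathbb R^V$.

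*Type I.* A matrix or vector indexed by $V$ is *local* if it has the form $\sum_t\mathsf a(X_t)$, where the entries of $\mathsf a(x)$ are bounded and vanish unless $x$ lies in the sites that index them. A type I function is a product $\mathsf A_1\cdots\mathsf A_\ell\mathsf b$ of a fixed number of local matrices and a local vector.

*Type II.* A function of $N$ points has *cost* at most $\Lambda$ if it can be written as
$$\int\prod_{i=1}^Ng_i(x^i;\omega)\,\nu(d\omega),$$
where $|g_i|\le1$ and the signed measure $\nu$ has total variation at most $\Lambda$. A function $\bar\theta$ is of type II if each $\bar\theta_v$ is a symmetric function $s_v$ of the $N$ observations in $U_v$. We require $s_v=0$ for $N=0$, and cost at most $(\log n)^C$ for $1\le N\le K$.

Cost is subadditive and submultiplicative. A function of one point costs at most its supremum norm. The indicator that two points lie in the same cell of a partition costs at most one, as is seen by attaching independent random signs to the cells. By Fourier inversion, $\kappa(u(x)-u(x'))$ costs at most $C\int|\hat\kappa|$.

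**LEMMA 3.** *Let $\bar\theta$ be a fixed finite linear combination of functions of types I and II, and let $\eta>0$. For large $n$ there is a random triple $(f,\theta,\theta')$, consisting of a density and two vectors in $\mathbb R^V$, with the following properties.*

(i) *Surely, $\sup|f-1|=o(1)$ and $\|\theta\|_\infty,\|\theta'\|_\infty\le n^\eta$.*

(ii) *Given the triple, draw $X_1,\dots,X_n$ independently from $f$. Uniformly on $\mathcal E$, the conditional laws of $\theta$ and $\theta'$ given the design points are within $o(1)$ in total variation of $N(\tilde\theta,\Sigma)$ and $N(0,\Sigma)$, respectively, where $\|\tilde\theta-\bar\theta\|_\infty\le1/n$.*

(iii) *For $v\ne v'$, $\Sigma_{vv'}=0$ unless $U_v$ and $U_{v'}$ meet the same component.*

*Proof.* Let $\pi$ be a finite measure for a latent variable $\zeta$, and let $w(x;\zeta)$ be a weight that is uniformly $1+o(1)$. Put $Z(\zeta)=\int w(x;\zeta)\,dx$. Draw $\zeta$ from the law proportional to $Z^n\,d\pi$, and set $f=w/Z$. The posterior of $\zeta$ is then proportional to
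$$\prod_tw(X_t;\zeta)\,\pi(d\zeta). \tag{S.2}$$
Taking products of measures and of weights gives independent posteriors. It therefore suffices to treat one function of each type, with bounds $o(n^\eta)$ in (i) and $o(1/n)$ in (ii).

*Type I.* Work on the index set $V\times\{0,\dots,\ell\}$. Let $\mathsf a(x)$ be the symmetric block matrix whose $(i-1,i)$ block is $\mathsf a_i(x)$ and whose only other nonzero blocks are the transposes of these. Let $\tilde{\mathsf b}(x)$ have the summand of $\mathsf b$ in block $\ell$ and zeros elsewhere. Write $\mathsf A$ and $\tilde{\mathsf b}$ for the sums over the sample. Then block 0 of $\mathsf A^\ell\tilde{\mathsf b}$ equals $\bar\theta$.

Put $\delta=n^{-\eta/(\ell+2)}$ and fix a large integer $i_0$. Under $\pi$, let $\zeta_i,\zeta_i'$, $1\le i\le i_0$, be independent standard Gaussian vectors, restricted to have all coordinates at most $\log n$ in absolute value. Set
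$$\log w(x)=\sum_{i=1}^{i_0}\Big\{\delta\,\tilde{\mathsf b}(x)^T\zeta_i+\frac{i\delta}2\,\zeta_i^T\mathsf a(x)\zeta_i+\frac{i\delta}2\,\zeta_i'^{\,T}\mathsf a(x)\zeta_i'\Big\}.$$
This is $O(\delta\log^2n)$.

On $\mathcal E$, the matrix $\mathsf A$ is block diagonal over components, with blocks of bounded size and bounded entries. By (S.2), apart from the restriction, the posterior vectors are independent and Gaussian. Both $\zeta_i$ and $\zeta_i'$ have covariance $(I-i\delta\mathsf A)^{-1}$. The mean of $\zeta'_i$ is zero, and that of $\zeta_i$ is
$$\delta(I-i\delta\mathsf A)^{-1}\tilde{\mathsf b}=\delta\sum_{j\ge0}(i\delta)^j\mathsf A^j\tilde{\mathsf b}.$$
The restriction removes Gaussian mass at most $n^Ce^{-c\log^2n}=o(1)$.

Solve the Vandermonde system $\sum_ic_i\,i^j=\mathbf 1\{j=\ell\}$, $0\le j<i_0$. Let $\theta$ be block 0 of $\delta^{-\ell-1}\sum_ic_i\zeta_i$, and define $\theta'$ in the same way from the $\zeta_i'$. Their coordinates are $o(n^\eta)$. Moreover $\|\tilde\theta-\bar\theta\|_\infty=O(\delta^{i_0-\ell})$, which is $o(1/n)$ for large $i_0$. The block structure of $\mathsf A$ gives (iii).

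*Type II.* Now put $\delta=1/\log n$. We first find a signed measure $\nu_v$ on functions $w$ that equal 1 outside $U_v$ and satisfy $|w-1|\le C\delta$. It will have total variation at most $(\log n)^C$ and satisfy
$$s_v(x^1,\dots,x^N)=\int\prod_{i\le N}w(x^i)\,\nu_v(dw)\qquad\text{simultaneously for }0\le N\le K. \tag{S.3}$$

Given $g_1,\dots,g_p$ with $1\le p\le K$, consider the polynomial
$$\prod_{i\le N}\Big(y_0+\sum_{j\le p}y_jg_j(x^i)\Big)$$
in $y_0,\dots,y_p$. Its coefficient of the monomial $y_1\cdots y_p$ is zero if $N\ne p$. If $N=p$, it is $p!$ times the symmetrization of $\prod_ig_i(x^i)$.

By polynomial interpolation, this coefficient is a linear combination of the values on a finite grid within distance $\delta$ of $(1,0,\dots,0)$. The same combination works for all $N\le K$, and its weights are $O(\delta^{-C})$. Integrating against the representations of $s_v$ and summing over $p$ gives (S.3).

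Let $\zeta_v,\zeta_v'$ be independent standard Gaussians restricted to $[-\log n,\log n]$. Then
$$\tilde\nu_v=n^{-\eta/2}\{(\log n)|\nu_v|+\zeta_v\nu_v\}$$
is a positive measure. For each $v$, attach a list of functions $(w_1,\dots,w_j)$ according to the finite measure $\sum_{j=0}^{j_0}\tilde\nu_v^{\otimes j}/j!$, where $j_0$ is a large fixed integer. Let the weight be the product of all functions in all lists. It is uniformly $1+O(\delta)$.

On $\mathcal E$, integrating the list at $v$ out of (S.2) leaves the factor $\sum_{j\le j_0}\phi_v^j/j!$, where
$$\phi_v=n^{-\eta/2}\zeta_vs_v+(\text{a function of the design points only}).$$
Since $|\phi_v|\le n^{-\eta/3}$, this factor is $e^{\phi_v}\{1+o(1/|V|)\}$ for large $j_0$. The joint posterior of the $\zeta_v$ is therefore within $o(1)$ of $\bigotimes_vN(n^{-\eta/2}s_v,1)$. Take $\theta=n^{\eta/2}\zeta$ and $\theta'=n^{\eta/2}\zeta'$. ∎

### S.4. From interpolation to a lower bound

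**LEMMA 4.** *Suppose that every site lies in one slab. Let $\xi(x_1,\dots,x_k)$ be a fixed polynomial with $\mathcal T\xi\ne0$. Let $\theta\mapsto F_\theta\in\ker\mathcal T$ be linear. Suppose that, within a slab, $F_\theta$ involves only sites of that slab and its derivatives of order $j\ge0$ are $O(\|\theta\|_\infty h^{-j})$.*

*Let $\bar\theta$ be as in Lemma 3. Suppose that the following hold uniformly over densities $f\le2$, for some $M$ and $D$:*

- *w.h.p., $\max_t|F_{\bar\theta}(X_t)-\xi(X_t)|\le C$;*
- *if $N_c$ is the number of observations in slab $c$ at which $F_{\bar\theta}\ne\xi$, then $\sum_cN_c^2=O_p(n^Mh^D)$.*

*If $\gamma\ge M/(4\alpha+D)$, then the exponent is at most $\alpha\gamma$.*

*Proof.* Let $\psi_c(z)$ be rescaled copies of a smooth bump, supported inside the $z$-cell of slab $c$. If $k=r$, take $\psi_c=1$. Put $\Psi=\sum_c\epsilon_c\psi_c$, with independent uniform signs $\epsilon_c$ that are independent of everything else.

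Draw $(f,\theta,\theta')$ from Lemma 3, use $N(0,1)$ errors, and set $\rho=h^\alpha n^{-2\eta}$. The two priors have the same random density $f$, and regression functions
$$m^0=\rho\,\Psi F_{\theta'},\qquad m^1=\rho\,\Psi(\xi-F_\theta).$$
Both functions have Hölder norm $O(n^{-\eta})$. Multiplication by a function of $z$ commutes with $\mathcal T$. Hence $\mathcal Tm^0=0$ and $\|\mathcal Tm^1\|=c\rho$.

The design points have the same law under both priors. Condition on them and on $\mathcal E$. At a cost $o(1)$ in total variation, replace the posteriors by their Gaussian approximations. The law of $Y$ is then $N(0,\Omega)$ under the first prior. Under the second it is the average over signs of $N(\sum_c\epsilon_c\mathbf w_c,\Omega)$, where
$$(\mathbf w_c)_t=\rho\,\psi_c(X_t)\{\xi(X_t)-F_{\tilde\theta}(X_t)\}.$$
By Lemma 3(iii), the matrix $\Omega\succeq I$ is block diagonal over slabs, so it does not depend on the signs. The chi-square divergence therefore satisfies
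$$1+\chi^2=\prod_c\cosh(\mathbf w_c^T\Omega^{-1}\mathbf w_c)\le\exp\Big(\tfrac12\sum_c|\mathbf w_c|^4\Big).$$

The design is a mixture of i.i.d. samples from densities bounded by 2, so the hypotheses apply to it. Using $\|\tilde\theta-\bar\theta\|_\infty\le1/n$, we obtain w.h.p.
$$\sum_c|\mathbf w_c|^4\le C\rho^4\Big(1+\sum_cN_c^2\Big)=o(1)+O_p(n^{-8\eta}\,n^Mh^{4\alpha+D})=o_p(1).$$
The two mixtures thus have total variation distance $o(1)$, and no test is consistent at signal $c\rho$. Let $\eta\downarrow0$. ∎

### S.5. Lower bound for linearity

Take two sites for each slab, both equal to the slab. Put $F_\theta=\theta_{c,0}+\theta_{c,1}x_1$ on slab $c$, and $\xi=x_1^2$.

If the slab contains one observation, with first coordinate $s$, let $(\bar\theta_{c,0},\bar\theta_{c,1})=(s^2,0)$. If it contains two, with first coordinates $s,s'$, take $(-ss',\,s+s')$. Otherwise take zero.

This $\bar\theta$ is of type II, and $F_{\bar\theta}=\xi$ at all observations in slabs with at most two of them. Binomial moment bounds give $E\sum_cN_c^2\le Ch^{-q}\lambda^3=Cn^3h^{2q}$. By Lemma 4,
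$$e_{\rm lin}\le\max\Big\{\frac\alpha q,\ \frac{3\alpha}{4\alpha+2q}\Big\}. \tag{S.4}$$

### S.6. Lower bound for interactions

Let $k\ge2$ and $\xi=x_1\cdots x_k$. We interpolate a local average of $\xi$ using type I functions, and the small remainder using a type II function.

**Step 1: sites.** For $\tau=0,\dots,kK$, shift the grid on each of the first $k$ axes by $\tau h/(kK+1)$, leaving the slabs unchanged. We use four kinds of sites, all intersected with the unit cube.

- The *$\tau$-cells* are the cells of the shifted grids.
- A *$\tau$-line* in direction $j\le k$ is a maximal union of $\tau$-cells that differ only in their $j$th interval.
- The *atoms* are the cubes of the grid of width $h^2$.
- The *tubes* are defined from a smooth partition of unity at scale $h$ in $(x_2,\dots,x_k)$. Let $\varphi_v$ be one of its members multiplied by the indicator of a slab. The tube $U_v$ consists of the points of that slab within supremum distance $Kh$ of the support of $\varphi_v$. It is repeated once for each monomial of degree less than $K$ in $q$ variables.

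These form a site system. Since $n^2h^{2r}\to0$, w.h.p. no atom contains two observations. We work on this event and on $\mathcal E$, and identify each observation with its atom.

For each shifted interval, choose a smooth function at scale $h$ that is supported in the interval and equals 1 except within $h/\{3(kK+1)\}$ of its endpoints. For a line $v$ in direction $j$, let $\chi_v$ be the product of these functions over its other $k-1$ intervals, times the indicator of its slab. It does not depend on $x_j$.

On a tube, let $u=u_v(x)$ be $(x_2,\dots,x_r)$, centered and divided by $Ch$ so that its range has diameter at most one. Define
$$F_\theta=\sum_{\text{lines }v}\theta_v\chi_v+\sum_{\text{tubes }v}\ \sum_{|\nu|<K}\theta_{v,\nu}\,\varphi_v\,u_v^\nu .$$
Every term omits one of $x_1,\dots,x_k$. Thus $F_\theta$ has the form required in Lemma 4.

**Step 2: the local average.** A *cluster* is a connected component of the observations under the relation of sharing a $\tau$-cell for some $\tau$. Let $\Pi$ average over clusters. Let $\boldsymbol\xi$ be the local vector with entry $\xi(X_t)$ at the atom of $X_t$.

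We use three kinds of local matrices with integer entries, extended by zero to $V\times V$:

- $\Gamma_\tau$, the incidence matrix of observations and $\tau$-cells;
- $\Phi$, the incidence matrix of observations and lines;
- the diagonal matrix $\mathsf N$ that counts, for each line $v$, its observations with $\chi_v\ne1$.

Put $\mathsf C=I-\mathsf N^+\mathsf N$ and $\mathsf L=\sum_\tau(I-\Gamma_\tau\Gamma_\tau^+)$. The matrix $\mathsf C$ retains the *clean* lines, on which $\chi_v=1$ at every observation, and deletes the other lines. The kernel of $\mathsf L$ consists of the vectors on observations that are constant on clusters, so $\Pi=I-\mathsf L^+\mathsf L$. Define
$$\bar\theta^{\,\rm I}=(\Phi\mathsf C)^+\,\Pi\boldsymbol\xi .$$

On $\mathcal E$, any fixed polynomial $\mathsf G$ in these integer local matrices and their transposes is block diagonal. Its blocks come from a finite list that does not depend on $n$. Choose a polynomial $p$ with $p(s)=1/s$ at every nonzero eigenvalue that $\mathsf G^T\mathsf G$ can have. Then $\mathsf G^+=p(\mathsf G^T\mathsf G)\mathsf G^T$ on $\mathcal E$.

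Applying this to each pseudo-inverse in turn shows that $\bar\theta^{\,\rm I}$ agrees on $\mathcal E$ with a fixed linear combination of type I functions. In particular it is bounded. It is supported on clean lines, so
$$\big(F_{\bar\theta^{\,\rm I}}(X_t)\big)_t=(\Phi\mathsf C)(\Phi\mathsf C)^+\Pi\boldsymbol\xi . \tag{S.5}$$

A *core* is a nonempty set of observations in distinct $\tau$-cells of one slab, for some $\tau$, such that every $\tau$-line containing one of them contains at least two. We claim that (S.5) equals $\Pi\boldsymbol\xi$ on each component that contains no core.

The neighborhoods of endpoints used in Step 1 are disjoint for different shifts. A component has at most $kK$ coordinates on the first $k$ axes, and there are $kK+1$ shifts. Hence, for some $\tau$, all $\tau$-lines meeting the component are clean.

Consider the incidence matrix of the component's occupied $\tau$-cells and these lines. Its rows are linearly independent, since the support of a linear dependence would give a core. Every vector on the component that is constant on $\tau$-cells therefore lies in the range of $\Phi\mathsf C$. This includes the restriction of $\Pi\boldsymbol\xi$, and proves the claim.

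**Step 3: the remainder.** Put $y_t=\xi(X_t)-(\Pi\boldsymbol\xi)_t$. Let a tube $v$ contain the points $x^1,\dots,x^N$, with rescaled coordinates $u^1,\dots,u^N$. Let $y^i$ be the remainder computed from the clusters formed by these points alone. Clusters have supremum diameter at most $Kh$. Hence $y^i$ is the true remainder whenever $\varphi_v(x^i)\ne0$.

The function $y^i$ has cost $O(h)$. To see this, let $R_\tau(x)$ be $\xi(x)$ minus the value of $\xi$ at the center of the $\tau$-cell containing $x$, so that $|R_\tau|\le Ch$. Fix the pattern of shared cells among the $N$ points. Telescoping along chains within a cluster expresses $y^i$ as a bounded linear combination of the $R_\tau(x^j)$. There are boundedly many patterns, and the indicator of each has bounded cost.

Choose a smooth function $\omega$ supported in $[1/2,2]$ with $\sum_{l\ge0}\omega(2^ls)=1$ for $0<s\le1$. For $w\in\mathbb R^q$ put $\kappa_l(w)=\omega(2^l|w|)\,w/|w|^2$. By scaling, $\int|\hat\kappa_l|\le C2^l$. Define the polynomial
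$$p_v(u)=\sum_{i=1}^Ny^i\sum_{\mathbf l:\ 2^{|\mathbf l|}\le1/h}\ \prod_{j\ne i}\big\langle u-u^j,\ \kappa_{l_j}(u^i-u^j)\big\rangle,$$
where $\mathbf l=(l_j)_{j\ne i}$ has nonnegative integer entries and $|\mathbf l|=\sum_jl_j$.

The coefficients of $p_v$ are symmetric in the points. Their cost is at most
$$Ch\sum_{2^{|\mathbf l|}\le1/h}2^{|\mathbf l|}\le C(\log n)^K .$$
They therefore define a type II function $\bar\theta^{\,\rm II}$.

At $u=u^i$ only the $i$th summand survives, and
$$p_v(u^i)=y^i\sum_{2^{|\mathbf l|}\le1/h}\ \prod_{j\ne i}\omega(2^{l_j}|u^i-u^j|).$$
This equals $y^i$ unless some $\mathbf l$ with $2^{|\mathbf l|}>1/h$ satisfies $|u^i-u^j|\le2^{1-l_j}$ for all $j\ne i$. The expected number of such failures, over all tubes with $N\le K$, is at most
$$C\sum_{N\le K}n\lambda^{N-1}\sum_{2^{|\mathbf l|}>1/h}2^{-q|\mathbf l|}\le C\,nh^q(\log n)^K\to0 .$$
Since $\sum_v\varphi_v=1$, w.h.p. $F_{\bar\theta^{\,\rm II}}(X_t)=y_t$ for every $t$.

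Put $\bar\theta=\bar\theta^{\,\rm I}+\bar\theta^{\,\rm II}$. Then w.h.p. $F_{\bar\theta}-\xi$ is bounded on the sample and vanishes on every component without a core.

**Step 4: counting cores.** A core in $k$ dimensions has at least $2^k$ points. This follows by induction on $k$, since it uses at least two intervals on the last axis and each nonempty slice is a core in $k-1$ dimensions. For the same reason, each interval that a core uses is shared by at least $2^{k-1}$ of its points.

A core with $N$ points therefore uses at most $kN2^{1-k}$ intervals on the first $k$ axes in total. The expected number of such cores in a given slab is at most
$$Cn^Nh^{rN}h^{-kN2^{1-k}}=C\big(nh^{\,r-k2^{1-k}}\big)^N .$$
Since $k2^{1-k}\le1$, the base is at most $\lambda$. The sum over $2^k\le N\le K$ is thus at most
$$\Lambda=Cn^{2^k}h^{2^kr-2k}=o(1).$$

Distinct components use disjoint observations, so the expected number of ordered pairs of cores in distinct components of a slab is at most $\Lambda^2$. There are $h^{-(r-k)}$ slabs, and each component has at most $K$ points. Hence
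$$\sum_cN_c^2=O_p\big(h^{-(r-k)}\Lambda\big)=O_p\big(n^{2^k}h^{D_k}\big).$$
Lemma 4 applies for every $\gamma>\max\{1/q,\ 2^k/(4\alpha+D_k)\}$, and gives
$$e_k\le\mathfrak e_k(\alpha)\qquad\text{for all }\alpha>0. \tag{S.6}$$

### S.7. Proofs of Theorems 1 and 2

Theorem 2(a) follows from Cases 1 and 2 of Section S.1 and from Section S.2. The bounds in Theorem 2(b) follow from Cases 2 and 3 and from (S.6). The strict inequality follows from
$$e^\star=\frac\alpha q+\frac{\alpha(r-4\alpha-2)}{q(4\alpha+r)},\qquad r_k\ge4\alpha+2,\qquad D_k>r .$$

Theorem 1(c) is the case $\alpha\le1$ of Theorem 2. Parts (a) and (b) follow from Cases 1, 2 and 4, Section S.2 and (S.4). For the last step, note that when $r>4\alpha+4$ we have $\alpha/q<3\alpha/(4\alpha+2q)<e^\star$. ∎

### S.8. Proof of Theorem 3

(a) Split the sample into $\lceil C\log(dn)\rceil$ groups of size $n'=n^{1-o(1)}$. Put $h\asymp n^{-\gamma^\star}$, $\rho=n^{-a_1}$ and $\tau_n=\rho^2/\log n$.

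For each $r$-subset $S$ and each group, compute the twin estimator from the raw responses, using cells in the coordinates $S$. Let $\hat\sigma^2_S$ be the median over groups. Since $n'h^r\le C$, the overlap argument of Lemma 2 applies with $\mu=n'^2h^r=n^{4e^\star-o(1)}$.

If $S\supset R$, the bias is at most $Ch^{2\alpha}$. Suppose instead that $j\in R\setminus S$. For any $x'$, the integral of $\{m(x)-m(x')\}^2$ over $x_j$ is at least the variance of $m$ in $x_j$. By A2′ applied to $S\cup R$, the expected sum of squared twin contrasts of $m$ is at least $c\mu\rho^2$. By (S.1), the bias is at least $c\rho^2$ w.h.p.

By (2.2), for each group and each $S$, the following holds with probability at least $0.9$. The estimator is within $\tau_n/2$ of $\sigma^2$ if $S\supset R$, and exceeds $\sigma^2+2\tau_n$ otherwise. By Hoeffding's inequality and a union bound, w.h.p. all the medians have these properties.

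The sets with $\hat\sigma^2_S\le\min_{S'}\hat\sigma^2_{S'}+\tau_n$ are then exactly the $r$-subsets containing $R$. Since $d>r$, their intersection is $R$.

(b) Enlarge the selected set to $r$ coordinates by a fixed rule, and apply the boundedly many tests of Theorem 1. W.h.p. the enlarged set equals a nonrandom superset of $R$, so all the tests are correct w.h.p.

(c) Use the priors of Sections S.2 and S.4–S.6 on $r$ coordinates, and let the other covariates be independent and uniform. Under both priors, add to $m$ a small fixed multiple of
$$\sum_{l=2}^rx_l,\qquad x_1+\sum_{l=2}^rx_l^2,\qquad\text{or}\qquad\sum_{j\le k}\ \prod_{l\le r,\ l\ne j}x_l,$$
for relevance, linearity and interactions, respectively.

This changes neither the signal under test nor the distance between the two mixtures. The random parts of $m$ are uniformly $o(1)$. Hence every other nonzero relevance signal, and every other nonzero signal of the kind being tested, is bounded away from zero. Exact recovery at a larger exponent would then distinguish two mixtures whose total variation distance tends to zero, which is impossible. ∎
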